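# How many change points does a linear walk need to imitate a random walk?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bending track can be explained by change points in direction and speed, or by diffusion. We determine when the two explanations can be told apart. In a track of length $T$ with error level $\sigma$, a random walk with step size $\tau$ can be distinguished from all linear walks with $k$ change points if and only if $\tau/\sigma$ exceeds the order $k^{7/8}/T$. Hence the order $(T\tau/\sigma)^{8/7}$ of change points is necessary and sufficient to imitate it. We also find the boundary, up to constants, when the random walk has change points of its own, when change points keep a minimal distance, and when the velocity diffuses instead of the position. The results hold for all $k$ up to a fixed fraction of $T$, with unknown $\sigma$ and changes of arbitrary size.

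## 1 Introduction

### 1.1 Motivation

Plomer et al. [1] describe organelle tracks by two models that share a polygonal mean. In the Linear Walk (LW), every position has its own independent error. In the Random Walk (RW), the errors accumulate. The choice between them matters: in their data, the LW analysis finds many change points and the RW analysis finds few or none. They also note that the LW analysis reports false change points in simulated RWs. Their preference for the LW rests largely on visual comparison.

This raises the question of how far the data can decide. An LW with many change points is flexible, and measurement error hides its corners. How many change points does it need before no test can tell it from a noisy RW?

An RW with step size $\tau$ becomes visible against errors of size $\sigma$ in windows of length about $\sigma/\tau$. One change point per window suggests the answer $T\tau/\sigma$. We show that the answer is $(T\tau/\sigma)^{8/7}$, and that it rises to $(T\tau/\sigma)^{4/3}$ if the change points must be evenly spread.

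### 1.2 State of the art

Change point theory for polygonal signals takes the polygon as given; see [1, 2] and, for a fixed number of segments, the recent consistency theorem [3]. The method of [4] allows a random walk between changes and aims at detecting the changes.

In time series analysis it is well known that breaks and persistent errors can be confused [5, 6]. Tests for a random walk component detect $\tau/\sigma$ of order $1/T$ [7], and they have been extended to a fixed number of breaks [8]. We know of no detection boundary for this problem when the number of unknown breaks grows.

The closest results concern independent observations. Carpentier and Verzelen [9] test the sparsity of a Gaussian mean vector with unknown variance. In dimension of order $k$, their squared separation per coordinate is the factor $\sqrt\gamma/L$ that appears below. Like their tests, our first test uses empirical characteristic functions in the manner of Cai and Jin [10]. Carpentier, Duval and Mariucci [11] show that the fourth cumulant governs the distance between independent increments of a symmetric Lévy process with small jumps and Gaussian ones.

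These lower bounds do not cover tracks. A polygon has only a few parameters per window, yet it must reproduce the covariance of the walk at every scale. It must also look Gaussian on the long scales, where the walk dominates the errors.

### 1.3 Aims and plan of the paper

Our first aim is a test for diffusion that remains valid under arbitrary change points. Section 2 embeds the LW and the RW in one model, and Section 3 builds such a test from the kernel of [1]. A second test exploits a minimal distance between change points.

Our second aim is to show that these tests are optimal up to constants. Section 4 constructs polygons that imitate the walk and states the main result, Theorem 4.3. If the LW has at most $k$ change points and the diffusing track at most $k'$, it gives the following boundaries.

| Setting | Smallest detectable $\tau/\sigma$ |
|---|---|
| RW, change points at least $T/k$ apart | $k^{3/4}/T$ |
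| RW, $k'\le\sqrt k$ | $k^{7/8}/T$ |
| RW, $\sqrt k\le k'\le k$ | $k^{3/4}k'^{1/4}\big/\big(T\sqrt{1+\log(k'^2/k)}\big)$ |
| Integrated RW, $k'\le \sqrt k$ | $k^{15/8}/T^2$ |

The propositions are proved in the appendices.

## 2 A joint model for the Linear Walk and the Random Walk

### 2.1 Notation and model assumptions

For a sequence $x_0,\dots,x_T$ write $\Delta x_i:=x_{i+1}-2x_i+x_{i-1}$. Let $Z_i,\tilde Z_i$ be independent standard normal vectors in $\mathbb R^2$, and put
$$W^{[1]}_i:=\sum_{j=1}^i\tilde Z_j,\qquad W^{[2]}_i:=\sum_{j=1}^iW^{[1]}_j .$$
The total variation distance between the laws of two random vectors is denoted by $d_{TV}$.

**Definition 2.1 (Expected process, EP).** An EP is a sequence $e_0,\dots,e_T\in\mathbb R^2$. A time $i$ is a change point if $\Delta e_i\ne0$. The class $\mathcal E(k,\ell)$ consists of the EPs with at most $k$ change points, any two of which are at least $\ell\in\mathbb N$ apart.

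**Definition 2.2 (Testing for diffusion).** Fix $q\in\{1,2\}$ and integers $k\ge1$ and $0\le k'\le k$. We observe
$$X_i=e_i+\tau W^{[q]}_i+\sigma Z_i,\qquad i=0,\dots,T,$$
and test
$$H_0:\ \tau=0,\ \sigma>0,\ e\in\mathcal E(k,\ell)$$
against
$$H_1(\lambda):\ \tau>0,\ \tau\ge\lambda\sigma\ge0,\ e\in\mathcal E(k',\ell).$$
The risk of a test is the sum of its maximal error probabilities under the two hypotheses. The infimum of the risk over all tests is $R(\lambda)$.

The results are expressed through
$$\gamma:=\frac{\max(k',\sqrt k)}{k},\qquad L:=1+\log(k\gamma^2),\qquad \lambda_q:=\Big(\frac kT\Big)^q\frac{\gamma^{1/4}}{\sqrt L}.\tag{1}$$
We always have $\gamma\le1\le L$. For $k'\le\sqrt k$, the last quantity is $\lambda_q=k^{q-1/8}/T^q$.

### 2.2 Discussion of the model assumptions

The case $\tau=0$ is the LW of [1], and the case $q=1$, $\sigma=0$ is their RW. For $q=2$ the velocity accumulates errors, which gives a linear Gaussian counterpart of a correlated random walk. The choice $\ell=1$ imposes no spacing.

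Unlike [1], we allow speed zero. This does not affect the results: adding the same random drift with a density to both EPs in our lower bounds makes all speeds positive almost surely.

### 2.3 The moving kernel under diffusion

Our tests use only the first coordinate $x$ of $X$. The kernel of [1] compares the least squares slopes in the two halves of the window $\{i-h+1,\dots,i+h\}$. With weights of unit norm it reads
$$\xi(h,i):=\Big(\tfrac23(h^3-h)\Big)^{-1/2}\sum_{j=1}^h(2j-h-1)(x_{i+j}-x_{i-h+j}),\qquad h\ge2 .$$

**Proposition 2.3.** The variable $\xi(h,i)$ is normal with variance $\sigma^2+a_q(h)\tau^2$, where
$$a_1(h)=\frac{h^2+1}{10},\qquad a_2(h)\ge\frac{h^3(h+1)}{48},\qquad a_1(2)=a_2(2)=\frac12 .$$
It is centered if its window contains no change point. Kernels with disjoint windows are independent.

The proof is in Appendix A.

## 3 Statistical tests for diffusion

### 3.1 The idea and the limits of a variance comparison

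Proposition 2.3 suggests comparing the spread of the kernel in long and short windows. This is not enough, because change points also inflate the spread in long windows.

However, $k$ change points affect at most $k$ disjoint windows. Suppose we use a large multiple of $k$ windows. Under $H_0$, a relative excess variance $s^2$ must then come from a small fraction of them, which forces an excess kurtosis of order at least $s^4$. Diffusion produces no excess kurtosis. The difference should be visible once $s^4$ exceeds the sampling error $k^{-1/2}$. Since $s\approx\tau T/(\sigma k)$, this suggests the boundary $k^{7/8}/T$.

To allow for changes of arbitrary size, we use cosines in place of powers.

### 3.2 The test for arbitrary change points

Let $M$ be a large integer, $N:=Mk$ and $h:=\lfloor T/(4N)\rfloor$. Choose $2N$ disjoint windows of length $2h$. Let $\hat v$ be the median of $\xi(h,i)^2$ over the first $N$ windows, and put $\omega^2:=L/(16\hat v)$.

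In the other $N$ windows, with centers $i_j$, compute $\xi_j:=\xi(h,i_j)$ and $\zeta_j:=\xi(2,i_j)$. Define
$$\hat\varphi_0:=\frac1N\sum_j\cos(\omega\zeta_j),\qquad \hat\varphi_1:=\frac1N\sum_j\cos(\omega\xi_j),\qquad \hat\varphi_2:=\frac1N\sum_j\cos(2\omega\xi_j).$$
Excess variance and excess kurtosis are measured by
$$S_2:=1-\hat\varphi_1/\hat\varphi_0,\qquad S_4:=\hat\varphi_2/\hat\varphi_1^4-1 .$$
We reject $H_0$ if
$$S_2>\sqrt\gamma/150\quad\text{and}\quad S_4<\gamma.\tag{2}$$

**Proposition 3.1.** For $\alpha\in(0,1)$ there are $M$ and $C$, depending only on $\alpha$, such that the following holds. If $q\in\{1,2\}$ and $T\ge Ck$, the test (2) has risk at most $\alpha$ against $H_1(C\lambda_q)$.

The proof is in Appendix B.

### 3.3 The test for separated change points

If a window contains only one change point, its effect can be cancelled exactly. The second differences of the EP then form a single spike, which has the same power at all frequencies. A related cancellation is used for variance estimation under separated level shifts in [12].

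Let $m:=\lfloor\ell/M\rfloor$ and take the $N:=\lfloor T/m\rfloor$ windows $\{t+1,\dots,t+m\}$ with $t=0,m,\dots,(N-1)m$. In each window put
$$F_p:=\frac1{\sqrt m}\sum_{j=2}^{m-1}g_j\,e^{2\pi\mathrm ipj/m}\Delta x_{t+j},\qquad g_j:=\cos\frac\pi m-\cos\frac{\pi(2j-1)}m .$$
With $d_p:=4\sin^2(\pi p/m)$, define
$$A_p:=d_p^2\cos^2\frac\pi m+\frac{d_{p-1}^2+d_{p+1}^2}4,\qquad \beta:=\frac{A_5-A_2}{A_8-A_2},$$
$$Q:=|F_5|^2-(1-\beta)|F_2|^2-\beta|F_8|^2,\qquad Q':=|F_{11}|^2+|F_{14}|^2+|F_{17}|^2 .$$
Let $S$ be $N^{-1/2}$ times the sum of $Q/Q'$ over all windows.

**Proposition 3.2.** For $\alpha\in(0,1)$ there are $M$, $z$ and $C$, depending only on $\alpha$, such that the following holds. If $q=1$ and $C\le\ell\le T$, the test that rejects for $S>z$ has risk at most $\alpha$ against $H_1\big(C(T\ell^3)^{-1/4}\big)$.

The weights in $Q$ remove both the change point and $\sigma$ from its mean. The independent denominator $Q'$ keeps the variance bounded, however large the change is. The proof is in Appendix C.

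## 4 Imitation and the detection boundary

### 4.1 Imitating the Random Walk

**Proposition 4.1.** For $\alpha\in(0,1)$ there is $c>0$ such that the following holds. Let $k\ell\le T$ and $0<\tau\le c\sigma\lambda_1$. If $\ell>1$, assume also $\tau\le c\sigma(T\ell^3)^{-1/4}$. Then there are random EPs $e^0\in\mathcal E(k,\ell)$ and $e^1\in\mathcal E(k',\ell)$, independent of $(Z,\tilde Z)$, with
$$d_{TV}\big(e^0+\sigma Z,\ e^1+\tau W^{[1]}+\sigma Z\big)\le\alpha .$$
For $k'\le\sqrt k$ one can take $e^1=0$.

We keep the linear interpolation of a walk on a coarse grid, so that the long scales stay exactly Gaussian. The bridges between grid points are replaced by sawtooth pulses $t\mapsto\pm(\mathbf 1\{t\ge u\}-t)$ on $[0,1]$, with $u$ uniform. Such a pulse is the empirical process of a single observation. It therefore has exactly the covariance of a Brownian bridge, although its discrete version needs at most four change points.

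If $k'>\sqrt k$, we add rare larger pulses to both tracks and match further cumulants, using the duality method of [13]. The proof is in Appendix E.

### 4.2 Imitating the integrated Random Walk

**Proposition 4.2.** For $\alpha\in(0,1)$ there is $c>0$ such that the following holds. If $3k\le T$ and $0<\tau\le c\sigma k^{15/8}/T^2$, there is a random EP $e^0\in\mathcal E(k,1)$, independent of $Z$, with
$$d_{TV}\big(e^0+\sigma Z,\ \tau W^{[2]}+\sigma Z\big)\le\alpha .$$

A different construction is needed here, because the conditional mean of $W^{[2]}$ given its coarse behavior is piecewise cubic. In each block we move the acceleration to two random times, drawn by volume sampling [14]. This preserves position and velocity at the end of the block. It also reproduces the conditional mean and, up to a scalar, the conditional covariance. The proof is in Appendix F.

### 4.3 The detection boundary

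The four propositions combine to give the main result.

**Theorem 4.3.** For every $\alpha\in(0,1)$ there are $c,C>0$, depending only on $\alpha$, such that for $T\ge Ck$,
$$R(c\lambda^*)\ge1-\alpha\qquad\text{and}\qquad R(C\lambda^*)\le\alpha$$
in each of the following cases.

1. For $q=1$ and $\ell=1$, with
$$\lambda^*=\lambda_1=\frac{k^{3/4}\max(k',\sqrt k)^{1/4}}{T\sqrt{1+\log\max(1,k'^2/k)}}.$$
2. For $q=1$ and $C\le\ell\le T/k$, with $\lambda^*=\min\{\lambda_1,(T\ell^3)^{-1/4}\}$.
3. For $q=2$, $\ell=1$ and $k'\le\sqrt k$, with $\lambda^*=k^{15/8}/T^2$.

The lower bounds remain true if $\sigma$ is known.

*Proof.* The upper bounds are Propositions 3.1 and 3.2. In case 2 we use the test with the smaller boundary. For the lower bounds, average the error probabilities of any test over the random EPs of Proposition 4.1 or 4.2, with $\sigma$ fixed and $\tau=c\sigma\lambda^*$. Their sum is at least $1-d_{TV}\ge1-\alpha$. ∎

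Taking $k'=0$ in the propositions answers the question in the title.

**Corollary 4.4.** Let $k^*:=(T\tau/\sigma)^{8/7}$ for $q=1$, and $k^*:=(T^2\tau/\sigma)^{8/15}$ for $q=2$. For $\alpha\in(0,1)$ there are $c,C>0$ such that the following holds for $1\le k\le T/C$.

* If $k\ge Ck^*$, some LW with a random EP in $\mathcal E(k,1)$ is within total variation distance $\alpha$ of $\tau W^{[q]}+\sigma Z$.
* If $k\le ck^*$, every such LW is at distance at least $1-\alpha$, whatever its error level.

For $q=1$ and the class $\mathcal E(k,\lfloor T/k\rfloor)$, the same holds with $k^*=(T\tau/\sigma)^{4/3}$.

## 5 Discussion

We asked when diffusion can be separated from changes in direction and speed. Theorem 4.3 has two consequences for the comparison of the LW and the RW.

First, a minimal segment length is more than a technical assumption, because it changes what the data can decide. For $k'\le\sqrt k$ it leaves the boundary unchanged up to $\ell\approx T/k^{7/6}$. Beyond that point, the exponent moves from $7/8$ to $3/4$. Optimal imitation thus needs segments much shorter than the average.

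Second, the diffusing track may have $\sqrt k$ change points of its own at no cost. If both tracks may have $k$, the boundary is $k/(T\sqrt{1+\log k})$. Using the whole track then gains only a logarithmic factor over a single straight segment of length $T/k$.

The results give orders of magnitude. The constants in (2) are very conservative, and the test relies on normal errors, so it would need calibration before use on recorded tracks. For the integrated walk with $k'>\sqrt k$ we have proved only the upper bound. Anomalous diffusion, such as fractional Brownian motion, is not covered.

## Appendix A: Proof of Proposition 2.3

The weights $2j-h-1$ have sum zero and squared sum $(h^3-h)/3$. So the kernel annihilates affine sequences, and the errors $\sigma Z$ contribute variance $\sigma^2$. Summation by parts gives
$$\sum_{j=1}^h(2j-h-1)x_{i+j}=\sum_{l=1}^{h-1}l(h-l)(x_{i+l+1}-x_{i+l}).$$

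For $q=1$ the increments of the walk are independent. The identity $\sum_l l^2(h-l)^2=(h^5-h)/30$ then yields $a_1(h)$.

For $q=2$, the unnormalized kernel of the walk is a linear combination of the $2h-2$ variables $\tilde Z_{i-h+3},\dots,\tilde Z_{i+h}$. Its coefficients sum to $h\sum_ll(h-l)=h(h^3-h)/6$. The Cauchy–Schwarz inequality gives the bound on $a_2(h)$, with equality for $h=2$.

In both cases only variables $Z_j,\tilde Z_j$ with $j$ in the window occur, which proves independence. ∎

## Appendix B: Proof of Proposition 3.1

Let $\varepsilon:=10^{-4}$, $M\ge10^5$ and $T\ge12Mk$. Then $h\ge3$ and $a:=a_q(h)\ge1$. Write $v:=\sigma^2+a\tau^2$ and $v':=\sigma^2+\tau^2/2\le v$ for the variances of $\xi_j$ and $\zeta_j$. Write $\theta_j$ and $\theta_j'$ for their means.

**A good event.** At least $N(1-1/M)$ of the values defining $\hat v$ are independent with law $v\chi^2_1$. Both $\mathbb P(\chi_1^2>1/4)$ and $\mathbb P(\chi^2_1<1)$ exceed $0.6$. By Chebyshev's inequality, $v/4\le\hat v\le v$ with probability $1-O(1/M)$. In that case
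$$L/16\le v\omega^2\le L/4 .\tag{3}$$

Condition on such an $\omega$, which is independent of the remaining windows. Put
$$\hat p_0:=e^{v'\omega^2/2}\hat\varphi_0,\qquad \hat p_1:=e^{v\omega^2/2}\hat\varphi_1,\qquad \hat p_2:=e^{2v\omega^2}\hat\varphi_2 .$$
Their means $p_0,p_1,p_2$ are the averages of $\cos(\omega\theta'_j)$, $\cos(\omega\theta_j)$ and $\cos(2\omega\theta_j)$, respectively. These lie in $[1-2/M,1]$. Their variances are at most $e^L/N=e\gamma^2/M$.

We can therefore choose $M$, depending only on $\alpha$, such that with probability at least $1-\alpha/2$ we have (3) and
$$|\hat p_r-p_r|\le\varepsilon\gamma,\qquad r=0,1,2 .$$
It remains to show that the test decides correctly on this event. We use
$$S_2=1-e^{-(v-v')\omega^2/2}\,\hat p_1/\hat p_0,\qquad S_4=\hat p_2/\hat p_1^4-1 .$$
On $[1-2\varepsilon,1+2\varepsilon]^2$, the functions $y/x$ and $y/x^4$ have Lipschitz constants at most $3$ and $6$ for the maximum norm.

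**Under $H_0$.** Put $u_j:=1-\cos(\omega\theta_j)$, and let $u:=1-p_1$ be their average. Since $v=v'$ and $p_0\le1$, we have $S_2\le u+3\varepsilon\gamma$. So $S_2>\sqrt\gamma/150$ implies $u\ge\sqrt\gamma/200$.

At most $N/M$ of the $u_j$ are nonzero, so $N^{-1}\sum u_j^2\ge Mu^2$ by Cauchy–Schwarz. Using $\cos(2\omega\theta_j)=1-4u_j+2u_j^2$ and $(1-u)^4\le1-4u+6u^2$, we obtain
$$p_2-p_1^4\ge(2M-6)u^2\ge Mu^2\ge2.5\gamma .$$
As $0<p_1\le1$, it follows that $S_4\ge2.5\gamma-6\varepsilon\gamma>\gamma$. Thus the two conditions in (2) cannot both hold.

**Under $H_1(C\lambda_q)$.** Now $p_r\ge1-2k'/N\ge1-\varepsilon\gamma$, so $|\hat p_r-1|\le2\varepsilon\gamma$. Hence $S_4\le12\varepsilon\gamma<\gamma$.

We have $a\ge h^{2q}/48$ and $h\ge T/(8Mk)$. A sufficiently large $C$ therefore gives $a\tau^2\ge\sigma^2\sqrt\gamma/L$. Since $a\ge1$ and $\sqrt\gamma/L\le1$,
$$\frac{v-v'}v\ge\frac12\cdot\frac{a\tau^2}{\sigma^2+a\tau^2}\ge\frac{\sqrt\gamma}{4L}.$$
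By (3),
$$S_2\ge1-e^{-\sqrt\gamma/128}-6\varepsilon\gamma>\sqrt\gamma/150,$$
and the test rejects. ∎

## Appendix C: Proof of Proposition 3.2

Constants $c_i,C_i$ in this appendix are absolute. We assume that $m$ exceeds a suitable absolute constant, which $\ell\ge C$ guarantees once $M$ is fixed.

**The law of the coefficients.** The sequence $\Delta x$ has autocovariances $6\sigma^2+2\tau^2$, $-4\sigma^2-\tau^2$ and $\sigma^2$ at lags $0,1,2$, and zero at larger lags. After centering, $(\Delta x_{t+j})_{2\le j\le m-1}$ is therefore distributed as part of a stationary Gaussian sequence on $\mathbb Z/m\mathbb Z$ with spectrum $\sigma^2d_p^2+\tau^2d_p$. The Fourier coefficients of that sequence at frequencies $0<p<m/2$ are independent circular complex normal variables.

The taper $g$ vanishes at the two missing indices $0$ and $1$. It contains only the frequencies $0$ and $\pm1$, with coefficients of modulus $\cos(\pi/m)$ and $1/2$. Hence the centered versions of $F_2,F_5,\dots,F_{17}$ are independent circular complex normal variables with variances
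$$\sigma^2A_p+\tau^2B_p,\qquad B_p:=d_p\cos^2\frac\pi m+\frac{d_{p-1}+d_{p+1}}4 .$$
These variances are within constant factors of $v:=\sigma^2m^{-4}+\tau^2m^{-2}$. The window contains at most one change point, so $\mu:=|\mathbb EF_p|$ does not depend on $p$.

**The mean of $Q$.** By the choice of $\beta$,
$$\mathbb EQ=\tau^2b_m,\qquad b_m:=B_5-(1-\beta)B_2-\beta B_8 .$$
As $m\to\infty$,
$$\Big(\frac m{2\pi}\Big)^2B_p\to\frac32\Big(p^2+\frac13\Big),\qquad \Big(\frac m{2\pi}\Big)^4A_p\to\frac32\Big(p^4+2p^2+\frac13\Big).$$
Thus $\beta\to651/4200$ and $(m/2\pi)^2b_m\to17.55$. In particular $b_m\ge c_1m^{-2}$.

**The ratio.** Clearly $\mathbb EQ^2\le C_1(v+\mu^2)^2$. We claim that $\mathbb E\,Q'^{-2}\le C_2(v+\mu^2)^{-2}$.

Scale to $v=1$. Then $Q'=\|Y\|^2$ for a normal vector $Y\in\mathbb R^6$ with $\|\mathbb EY\|=\sqrt3\mu$ and independent coordinates of variance of order one. Consider the ball about the origin of radius $\max(1,\|\mathbb EY\|/2)$. Outside it, $\|y\|^{-4}=O((1+\mu^2)^{-2})$. Inside it, the density of $Y$ is $O(e^{-c_2\mu^2})$, and $\|y\|^{-4}$ has integral $O(1+\mu^2)$. This proves the claim.

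Since $Q$ and $Q'$ are independent,
$$\mathbb E(Q/Q')^2\le C_3,\qquad \mathbb E(Q/Q')=\tau^2b_m\,\mathbb E(1/Q')\ge0 .$$
In a window without change points, Jensen's inequality bounds this mean below by $c_3\tau^2m^2/(\sigma^2+\tau^2m^2)$.

**Conclusion.** For $M\ge2$, two adjacent windows contain at most one change point in total. So at least $N/3$ windows contain none. The windows are independent, which gives $\operatorname{Var}S\le C_3$. Under $H_0$ we have $\mathbb ES=0$, while under $H_1(\lambda)$
$$\mathbb ES\ge c_4\sqrt N\min(1,\lambda^2m^2).$$

Take $z:=(2C_3/\alpha)^{1/2}$, and choose $M$ with $c_4\sqrt M\ge2z$. We have $N\ge M$, and $\sqrt N m^2$ is at least a constant, depending on $M$, times $(T\ell^3)^{1/2}$. Hence $\mathbb ES\ge2z$ for $\lambda=C(T\ell^3)^{-1/4}$ with $C$ large. Chebyshev's inequality bounds each error probability by $\alpha/2$. ∎

## Appendix D: Three lemmas

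Here $Z$ is a standard normal vector in $\mathbb R^n$ with density $\phi$, independent of all other variables. Tensors carry the Euclidean norm.

We use the Hermite expansion $\phi(x-y)/\phi(x)=\sum_\beta y^\beta H_\beta(x)/\beta!$ over multi-indices $\beta$. If the numbers $t_\beta$ with $|\beta|=j$ are the entries of a symmetric tensor $t_j$, orthogonality gives
$$\int\Big(\sum_\beta \frac{t_\beta H_\beta}{\beta!}\Big)^2\phi=\sum_j\frac{\|t_j\|^2}{j!}.\tag{4}$$

The first lemma combines (4) with the classical interpolation between convolution semigroups.

**Lemma D.1.** For $r=0,1$, let $G_r$ be the sum of a centered normal vector with covariance $\Sigma_r$ and an independent compound Poisson vector. Assume that its jump measure $\Pi_r$ is finite with bounded support. Write $\kappa^r_j:=\int y^{\otimes j}\,d\Pi_r+\mathbf 1\{j=2\}\Sigma_r$ for the cumulants. Then
$$d_{TV}(G_0+Z,G_1+Z)\le\frac12\Big(\sum_{j\ge1}\frac{\|\kappa_j^1-\kappa_j^0\|^2}{j!}\Big)^{1/2}.$$

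*Proof.* Interpolate $\Sigma_r$ and $\Pi_r$ linearly. This gives laws $P_t$, $t\in[0,1]$, with characteristic functions $\exp((1-t)\psi_0+t\psi_1)$. Put
$$f:=\tfrac12\operatorname{tr}\big((\Sigma_1-\Sigma_0)\nabla^2\phi\big)+\int\big(\phi(\cdot-y)-\phi\big)\,d(\Pi_1-\Pi_0)(y).$$
Its Fourier transform is $(\psi_1-\psi_0)\hat\phi$. Comparing Fourier transforms shows
$$\phi*P_1-\phi*P_0=\int_0^1f*P_t\,dt .$$
Therefore $2d_{TV}\le\|f\|_{L^1}\le(\int f^2/\phi)^{1/2}$. The Hermite coefficients of $f/\phi$ are the entries of $\kappa^1_j-\kappa_j^0$, so (4) completes the proof. ∎

**Lemma D.2.** Let $g_b$ be independent centered random vectors supported on disjoint sets of coordinates. Assume that $\|g_b\|\le r_b$ and that all third moments vanish. Let $G$ be centered normal with the covariance of $\sum_bg_b$. Then
$$d_{TV}\Big(\sum_bg_b+Z,\ G+Z\Big)\le16\Big(\sum_br_b^8\Big)^{1/2}.$$

*Proof.* We may assume that all $r_b\le1/2$, since otherwise the bound exceeds one. Consider one block, with $\|g\|\le r$ and covariance $\Sigma$, so that $\operatorname{tr}\Sigma\le r^2$. Let $f_0$ and $f_1$ be the densities of $g+Z$ and $G+Z$ on this block.

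Let $G'$ be an independent copy of $G$. For even $j$, diagonalizing $\Sigma$ and applying Minkowski's inequality gives
$$\|\mathbb EG^{\otimes j}\|^2=\mathbb E\langle G,G'\rangle^j\le((j-1)!!)^2(\operatorname{tr}\Sigma)^j\le j!\,r^{2j}.$$
The odd moments of $G$ vanish, and the moments of $g$ and $G$ agree up to order three. So (4) yields
$$\int\frac{(f_0-f_1)^2}{\phi}\le4\sum_{j\ge4}r^{2j}\le6r^8 .$$
Since $f_1\ge e^{-\operatorname{tr}\Sigma/2}\phi$, the $\chi^2$ divergence is at most $7r^8$. The same bound follows for the Kullback–Leibler divergence. Sum over the blocks and apply Pinsker's inequality. ∎

**Lemma D.3.** Let $D\in\mathbb N$ and $0<s\le J/2$. There is a signed measure $\rho$ on $[-J,J]$ with total variation norm $\|\rho\|\le(8sD/J)^4$ and
$$\int x^j\,d\rho=s^j\,\mathbf 1\{j\ge4,\ j\text{ even}\},\qquad 0\le j\le D .$$

*Proof.* On polynomials of degree at most $D$, define
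$$\Lambda p:=\tfrac12\big(p(s)+p(-s)\big)-p(0)-\tfrac12s^2p''(0).$$
Taylor's formula gives $|\Lambda p|\le s^4\max_{|x|\le J/2}|p^{(4)}(x)|$.

Bernstein's inequality states that $|p'(x)|\le D(a^2-x^2)^{-1/2}\max_{[-a,a]}|p|$ for $|x|<a$. Apply it four times, starting from $a=J$ and reducing $a$ by $J/8$ each time. This gives $|\Lambda p|\le(8sD/J)^4\max_{[-J,J]}|p|$. By the Hahn–Banach and Riesz theorems, a measure with the stated norm represents $\Lambda$. ∎

## Appendix E: Proof of Proposition 4.1

### E.1 Reductions

These reductions also apply in Appendix F. By scaling, let $\sigma=1$. Put $\delta:=\alpha/480$ and $K:=\lfloor\delta k\rfloor$.

It suffices to construct one coordinate with distance at most $\alpha/4$, such that $e^0$ and $e^1$ have at most $60\delta k$ and $60\delta k'$ change points in expectation, all lying in $\ell\mathbb Z$. Indeed, use independent copies for the two coordinates, and replace an EP by zero if it has too many change points. By Markov's inequality, each replacement has probability at most $120\delta$. The resulting distance is at most $\alpha/2+240\delta=\alpha$. From now on all sequences are real valued.

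We may lengthen the track, since discarding observations increases neither the distance nor the number of change points. Adding the same independent vector to both tracks does not increase the distance either.

If $K=0$, take $e^0=e^1=0$. Lemma D.1 bounds the distance by
$$\tau^2\operatorname{tr}\operatorname{Cov}(W^{[q]})\le\tau^2T^{2q}\le c^2\delta^{-2q},$$
which suffices for small $c$. We thus assume $K\ge1$, so that $K\ge\delta k/2$.

### E.2 Removing the scales below $\ell$

Let $m:=\ell\lceil T/(K\ell)\rceil\le2T/K$, and lengthen the track to $Km\le2T$. Write $W$ for the walk, and $I_\ell W$ for its linear interpolation on $\ell\mathbb Z$.

The difference $W-I_\ell W$ is independent of $I_\ell W$. It consists of at most $2T/\ell$ independent bridges, each with a covariance of trace at most $\ell^2$. By Lemma D.1, replacing $W$ by $I_\ell W$ costs at most $\tau^2(T\ell^3)^{1/2}\le c^2$ in total variation if $\ell>1$. For $\ell=1$ it costs nothing.

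### E.3 The pulses

Put $n:=m/\ell$ and $s:=\tau m$. By (1),
$$s\le\eta\,\gamma^{1/4}L^{-1/2},\qquad\eta:=4c/\delta.\tag{5}$$
We take $c$ so small that $\eta\le1/6$.

For $b=1,\dots,K$ and $u=1,\dots,n$, define the pulse $f_{b,u}$ by
$$f_{b,u}\big((b-1)m+j\ell\big):=m^{-1/2}\big(\mathbf 1\{j\ge u\}-j/n\big),\qquad j=0,\dots,n,$$
with linear interpolation between these times and value zero elsewhere. It has norm at most one and at most four change points, all in $\ell\mathbb Z$. Pulses from different blocks have disjoint supports. Therefore the tensors
$$\Theta_j:=\frac1n\sum_{b,u}f_{b,u}^{\otimes j}\qquad\text{satisfy}\qquad\|\Theta_j\|^2\le K,\quad j\ge1.$$

Let $\sqrt\ell\,V_{b,u}$ be the increment of $W$ over the $u$th interval of length $\ell$ in block $b$. The $V_{b,u}$ are independent standard normal variables, and
$$G:=\tau(I_\ell W-I_mW)=\frac s{\sqrt n}\sum_{b,u}V_{b,u}f_{b,u}.$$
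So $G$ has covariance $s^2\Theta_2$. It is independent of $I_mW$, because $\sum_uf_{b,u}=0$.

For a finite measure $\nu$ on $\mathbb R$ with bounded support, define $Y_\nu:=\sum xf_{b,u}$. The sum runs over the points $x$ of independent Poisson processes with intensity $\nu/n$, one for each pair $(b,u)$. The cumulants of $Y_\nu$ are $(\int x^jd\nu)\,\Theta_j$. Its expected number of change points is at most $4K\nu(\mathbb R)$.

Given a signed measure $\rho=\rho^+-\rho^-$, let $W'$ be an independent copy of $W$ and set
$$\nu_0:=\tfrac12(\delta_s+\delta_{-s})+\rho^-,\qquad\nu_1:=\rho^+,$$
$$e^0:=\tau I_mW'+Y_{\nu_0},\qquad e^1:=Y_{\nu_1}.$$
Here $\delta_{\pm s}$ are point masses. Apply Lemma D.1 to $Y_{\nu_0}$ and $G+Y_{\nu_1}$, and then add the coarse interpolation to both. This gives
$$d_{TV}\big(e^0+Z,\ e^1+\tau I_\ell W+Z\big)^2\le K\sum_{j\ge1}\frac{t_j^2}{j!},\tag{6}$$
where
$$t_j:=s^j\mathbf 1\{j\ge4,\ j\text{ even}\}-\int x^jd\rho .$$

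### E.4 The choice of $\rho$

If $k'\le\sqrt k$, take $\rho=0$. Then $e^1=0$, and by (5) the right side of (6) is at most $ks^8\le\eta^8$.

If $k'>\sqrt k$, take $\rho$ from Lemma D.3 with $D:=\lceil L\rceil\le2L$ and $J:=\sqrt D/3$. The lemma applies because $s\le1/6\le J/2$. By (5),
$$\|\rho\|\le24^4s^4D^2\le C_1\eta^4\gamma,$$
where $C_1$, like $C_2$ below, is absolute.

We have $t_j=0$ for $j\le D$. For $j\ge4$ we have $s^j\le(s/J)^4J^j\le81\eta^4\gamma J^j$. Hence $|t_j|\le C_2\eta^4\gamma J^j$ for all $j$. Moreover,
$$\sum_{j>D}\frac{J^{2j}}{j!}\le\sum_{j>D}\Big(\frac e9\Big)^j\le e^{-L}\le\frac1{k\gamma^2}.$$
So the right side of (6) is at most $C_2^2\eta^8$.

In both cases, a small $c$ makes the total distance from E.2 and (6) at most $\alpha/4$, and ensures $\|\rho\|\le\gamma$. Then $e^0$ has at most $K+8K\le9\delta k$ change points in expectation. In the second case, $e^1$ has at most $4K\gamma\le4\delta k'$. The requirements of E.1 are met. ∎

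## Appendix F: Proof of Proposition 4.2

We use the reductions of E.1. Put $m:=\lceil T/K\rceil$, so that $3\le m\le2T/K$, and lengthen the track to $Km$.

Define $(\mathcal Sy)_i:=\sum_{u\ge0}(i-u)_+y_u$. Then $W^{[2]}=\mathcal SV$ for independent standard normal variables $V_0,\dots,V_{Km-1}$. The change points of $\mathcal Sy$ lie in the support of $y$.

Split the indices into $K$ consecutive blocks of length $m$, and consider one block. Let $U$ be an $m\times2$ matrix whose orthonormal columns span the affine sequences on the block. Denote its rows by $U_u$, and put $P:=UU^t$. Restricted to the block,
$$V=Ua+(I-P)V,$$
where $a:=U^tV$ is standard normal in $\mathbb R^2$ and independent of $(I-P)V$. If $y$ is supported in the block and $U^ty=0$, then $\mathcal Sy$ vanishes outside the block.

**Two change points.** Draw a pair $\{u,w\}$ with probability $\det(U_u,U_w)^2$. These probabilities are positive for $u\neq w$, and they sum to one by the Cauchy–Binet formula. Let $Y^a$ be the vector supported on the pair with $U^tY^a=a$, that is,
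$$Y^a_u=\frac{\det(a,U_w)}{\det(U_u,U_w)},\qquad Y^a_w=-\frac{\det(a,U_u)}{\det(U_u,U_w)} .$$

Orthonormality of the columns gives $\sum_w\det(x,U_w)\det(y,U_w)=\langle x,y\rangle$. For fixed $a$ we therefore obtain
$$\mathbb EY^a=Ua,\qquad\mathbb E[Y^a_uY^a_w]=\|a\|^2\mathbf 1\{u=w\}-\det(a,U_u)\det(a,U_w).$$
Now use the identity
$$\langle a,U_u\rangle\langle a,U_w\rangle+\det(a,U_u)\det(a,U_w)=\|a\|^2\langle U_u,U_w\rangle .$$
It shows that
$$\operatorname{Cov}(Y^a)=\|a\|^2(I-P).\tag{7}$$

Say $u<w$. The sequence $\mathcal SY^a$ is zero up to $u$ and linear between $u$ and $w$. From $w$ on it equals the affine function $i\mapsto\sum_j(i-j)(Ua)_j$. On the block, both $\mathcal SY^a$ and $\mathcal SUa$ are thus bounded by $m\|Ua\|_1\le m^{3/2}\|a\|$. Their difference vanishes outside the block, so
$$\|\mathcal S(Y^a-Ua)\|\le2m^2\|a\|.\tag{8}$$

**Matching three moments.** Given $a$, let $n:=\lceil\|a\|^2\rceil$, which is positive almost surely. Take independent copies $Y_1,\dots,Y_{9n}$ of $Y^a$. Give $8n$ of them the weight $w_j=1/(6n)$, and the other $n$ the weight $w_j=-1/(3n)$. Then
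$$\sum w_j=1,\qquad\sum w_j^2=\frac1{3n},\qquad\sum w_j^3=0,\qquad\sum|w_j|=\frac53 .$$
With two further independent copies $Y',Y''$ of $Y^{(1,0)}$, put
$$y:=\sum_jw_jY_j+\Big(\frac12-\frac{\|a\|^2}{6n}\Big)^{1/2}(Y'-Y'').$$

Then $U^ty=a$. Given $a$, the vector $y-Ua$ is centered, has covariance $I-P$ by (7), and has vanishing third moments. By (8), the vector $\tau\mathcal S(y-Ua)$ is supported in the block and has norm at most $4\tau m^2(1+\|a\|)$.

**Conclusion.** Construct $a_b$ and $y_b$ independently in all blocks, and put $e^0:=\tau\sum_b\mathcal Sy_b$. Each $y_b$ has at most $18\lceil\|a_b\|^2\rceil+4$ nonzero entries. So $e^0$ has at most $58K\le58\delta k$ change points in expectation.

Condition both tracks on the same values of the $a_b$, and subtract their common conditional mean $\tau\sum_b\mathcal SUa_b$. Lemma D.2 applies to what remains. Averaging over the $a_b$ gives
$$d_{TV}\big(e^0+Z,\ \tau W^{[2]}+Z\big)\le16\,(4\tau m^2)^4\Big(K\,\mathbb E(1+\|a\|)^8\Big)^{1/2}.$$
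Since $\tau m^2\le16c\,\delta^{-2}k^{-1/8}$ and $K\le k$, this is at most $\alpha/4$ for small $c$. ∎
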